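# A square-root law for the disturbance margin of geometric PID-type attitude control on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much bounded disturbance torque the geometric PID-type attitude controller of Eslamiat, Wang and Sanyal can withstand. In the linearized loop, its integrator raises the stiffness from order $k_P$ to order $k_P+\kappa$, where $\kappa=k_Ik_D/\|J\|$. We show that the least torque amplitude able to produce a $180^\circ$ error is only of order $\sqrt{k_P(k_P+\kappa)}$. This holds for every inertia matrix when $k_I\le k_D$ and the derivative gain dominates the proportional gain and the reference rate. Sharper results are obtained for small $k_P/\kappa$ and slow references. For axisymmetric bodies with suitable attitude weights, we find the asymptotically exact threshold and an arcsine law for the worst error below it. For diagonal inertia, a single sinusoidal torque defeats tracking from every initial state. Finally, a nonlinear proportional gain recovers a margin of order $k_P+\kappa$ without changing the linearization.

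## 1. Introduction

In a linear PID controller, the integral of the velocity error is the position error, up to a constant. Feeding the velocity error into the integrator therefore only increases the proportional gain. For a rigid body this equivalence fails, because rotations do not commute. A small conical oscillation produces a steady difference between the attitude and the integral of the angular velocity. This *coning* effect is classical in inertial navigation [10, 11] and underlies oscillatory steering on Lie groups [12].

Geometric PD control was developed in [2, 3], among other works, and several integral terms have since been proposed. Zhang, Sarlette and Ling [4] integrate the PD command and prove rejection of constant biases. Goodarzi, Lee and Lee [5] integrate the angular velocity error plus a small multiple of the attitude error, and interpret the first part as additional proportional gain. Maithripala and Berg [6] use a covariant integral. Other robustness results include hybrid designs with disturbance rejection [7] and $L_2$-gain bounds for PD laws [8]. These works give sufficient conditions. A recent negative result [9] concerns global regulation of manipulators by PID control with scalar gains.

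Eslamiat, Wang and Sanyal [1] apply an inertia-weighted integral of the PD command to attitude tracking. Their Theorem 2 concerns arbitrary bounded torques, but its residual set involves only the angular velocity error and the integrator state. Their simulations, with a constant plus sinusoidal torque, indicate better attenuation than PD control. This raises the question of what attitude bound can be proved for this controller.

We answer it with matching upper and lower bounds, for $k_I\le k_D$.

- Theorem 1 gives the worst attitude error up to constant factors, for every inertia, when the derivative gain is dominant. It contains a quadratic term that the linearization misses.
- Theorem 2 gives the exact leading constant as $k_P/\kappa\to0$, for axisymmetric bodies, slow references and an explicit range of weights.
- Theorem 3 shows, for diagonal inertia in the same limit, that the failure occurs from every initial state under a constant plus sinusoidal torque.
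- Theorem 4 removes the quadratic term by modifying the proportional gain.

The coning mechanism is known. To our knowledge, the resulting margin, and the proof that no bounded disturbance does asymptotically worse, are new.

Section 2 formulates the problem and Section 3 rewrites the error dynamics. Section 4 contains the theorems. Section 5 gives an example and comparisons, including a square-root upper bound on the margin of the controller in [5]. Section 6 concludes.

## 2. Problem Formulation

### 2.1 Attitude dynamics and control law

A body with symmetric positive definite inertia $J$ obeys

$$\dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau+D .$$

The reference satisfies $\dot R_d=R_d(\Omega^d)^\times$, with $\Omega^d$ bounded and $C^1$. The tracking errors are $Q=R_d^TR$ and $\omega=\Omega-Q^T\Omega^d$.

Let $K=\mathrm{diag}(k_1,k_2,k_3)$ have distinct positive entries, with the axes labeled so that $k_3$ is the largest. Put

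$$U(Q)=\mathrm{tr}\,K(I-Q),\qquad S(Q)=\sum_{i=1}^3k_i(Q^Te_i)\times e_i .$$

The control law of [1] gives the closed loop

$$
\begin{aligned}
\dot Q&=Q\omega^\times,\\
J\dot\omega&=\chi\,J\Omega\times\omega+k_IF_I-k_PS(Q)-k_D\omega+D,\\
J\dot F_I&=-k_PS(Q)-k_D\omega,
\end{aligned}\tag{1}
$$

with $\chi=1$. We also allow $\chi=0$, which corresponds to cancelling the remaining gyroscopic torque. Throughout, $k_P>0$ and $0<k_I\le k_D$. The proof in [1] takes $k_I<k_D$.

For $\chi=1$, the Lyapunov derivative computed in [1] omits the term $-F_I^T(J\Omega\times\omega)$. We therefore do not use the theorems of [1]. Our bounds hold for both values of $\chi$, so the limitation found here is not caused by that term.

### 2.2 Worst-case error and disturbance margin

Let $\theta(Q)\in[0,\pi]$ be the rotation angle of $Q$. Start (1) at perfect tracking, $(Q,\omega,F_I)=(I,0,0)$, and define

$$\Theta(\gamma)=\sup_{D}\ \sup_{t\ge0}\theta(Q(t)),\qquad \gamma^*=\inf\{\gamma:\Theta(\gamma)=\pi\}.$$

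The first supremum is over piecewise continuous torques with $\|D(t)\|\le\gamma$. We call $\gamma^*$ the *disturbance margin*.

With $j=\|J\|$, set

$$M=\frac Jj,\quad \kappa=\frac{k_Ik_D}{j},\quad \varepsilon=\frac{k_P}{\kappa},\quad a=\frac{k_I}{k_D},\quad \delta=\frac\gamma\kappa,\quad \ell=\frac{j\sup_t\|\Omega^d\|}{k_D}.$$

Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $M$ and $K$. They may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

## 3. Tracking error kinematics and dynamics

Let $G=(\mathrm{tr}K)I-K=\mathrm{diag}(G_1,G_2,G_3)$. Its smallest entry is $G_3=k_1+k_2$. For $Q=\exp(\theta n^\times)$ with $\|n\|=1$, Rodrigues' formula gives

$$U=(1-\cos\theta)\,n^TGn,\qquad S=\sin\theta\,Gn+(1-\cos\theta)\,Gn\times n. \tag{2}$$

Also, $\dot\theta=n^T\omega$ when $0<\theta<\pi$.

In the proofs we measure time in units of $j/k_I$, rescale $\omega$ accordingly, and put $z=-JF_I/k_D$ and $d=D/\kappa$. To cover the modified controller of Section 4.3 at the same time, let

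$$T(Q)=\big(\varepsilon+\mu\sqrt{U(Q)}\big)S(Q),\qquad 0\le\mu\le1 .$$

System (1) is the case $\mu=0$ of

$$\dot Q=Q\omega^\times,\qquad \omega=\dot z-T(Q), \tag{3}$$

$$Lz:=aM\ddot z+\dot z+M^{-1}z=d+N, \tag{4}$$

where

$$N=aM\dot T+\chi\,(aM\omega+h)\times\omega .$$

Here $h=JQ^T\Omega^d/k_D$, with $\Omega^d$ in the original units, so $\|h\|\le\ell$. Perfect tracking corresponds to $Q=I$ and $z=\dot z=0$. Solutions exist for all $t\ge0$, since $a\omega^TM\omega+z^TM^{-1}z$ grows at most exponentially.

By (2), $T$ is $C^1$, and

$$\|T\|\le C(\varepsilon\theta+\mu\theta^2),\qquad \|\mathrm dT\|\le C(\varepsilon+\mu\theta). \tag{5}$$

Consequently,

$$\|N\|\le C\big(a\varepsilon+\mu+\ell+a\|\omega\|\big)\|\omega\|. \tag{6}$$

## 4. Main Results

The first lemma concerns the linear operator $L$. Part (b) bounds the area that its solutions can sweep. The proof adapts Hurwitz's Fourier proof of the isoperimetric inequality [13]. Define

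$$\Phi(y)=1-ay^2+iy,\qquad \beta=2\min_{y>0}\frac{|\Phi(y)|^2}{y}. \tag{7}$$

The minimum is attained at

$$y_*=\left(\frac{2}{1-2a+\sqrt{(1-2a)^2+12a^2}}\right)^{1/2}.$$

Since $|\Phi(y)|^2\ge\max\{y^2,3/4\}$ and $|\Phi(1)|^2\le2$, we have $\sqrt3\le\beta\le4$.

**Lemma 1.** *Let $Lz=f$ and $Y=\|z\|+\|\dot z\|$. The following hold for $t_1\ge t_0$, uniformly in $a\in(0,1]$.*

*(a) $Y(t_1)\le Ce^{-c(t_1-t_0)}Y(t_0)+C\sup_{[t_0,t_1]}\|f\|$.*

*(b) For a fixed unit vector $n$, let $w(n)=(\det M\cdot n^TM^{-1}n)^{1/2}$. Then*

$$\int_{t_0}^{t_1}\tfrac12n^T(z\times\dot z)\,dt\le\frac{w(n)}{\beta}\int_{t_0}^{t_1}\|f\|^2dt+C\big(Y(t_0)^2+Y(t_1)^2\big).$$

*Proof.* (a) Diagonalize $M$, with eigenvalues $m_i$. After rescaling time and input by $m_i$, each component obeys $a\ddot z+\dot z+z=f$. For $a\in[1/4,1]$ this is a compact family of stable systems.

For $a<1/4$, choose $0<s_2<s_1$ with $s_1+s_2=1$ and $s_1s_2=a$. Then $u=z+s_1\dot z$ satisfies

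$$s_2\dot u+u=f,\qquad s_1\dot z+z=u .$$

Because $s_2\le1/2\le s_1\le1$, variation of constants gives uniform bounds on $u$, $z$ and $\dot z=(u-z)/s_1$.

(b) Extend $z$ to a compactly supported $C^1$ function, using cubic polynomials on the two adjacent unit intervals, and put $f=Lz$ there. This changes both integrals by $O(Y(t_0)^2+Y(t_1)^2)$.

Write the unitary Fourier transform as $\hat z(\nu)=u_1+iu_2$, with $u_1,u_2$ real. By Parseval's identity, the extended left side equals $-\int\nu\det(n,u_1,u_2)\,d\nu$. Applying Hadamard's inequality after multiplication by $M^{-1/2}$ gives

$$|\det(n,u_1,u_2)|\le\tfrac12w(n)\|M^{-1/2}\hat z\|^2 .$$

In principal axes, (7) gives

$$|\hat f_i|^2=\frac{|\Phi(m_i\nu)|^2}{m_i^2}|\hat z_i|^2\ge\frac{\beta|\nu|}{2m_i}|\hat z_i|^2 .$$

Thus $|\nu\det(n,u_1,u_2)|\le w(n)\|\hat f\|^2/\beta$. Integration finishes the proof. ∎

The next lemma separates the oscillation $z$ from the drift of the attitude.

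**Lemma 2.** *(a) Along any solution of (3), the rotation $P=Q\exp(-z^\times)$ satisfies $|\theta(P)-\theta(Q)|\le\|z\|$ and*

$$\dot P=P\big(-T(P)+\tfrac12z\times\dot z+r\big)^\times, \tag{8}$$

$$\|r\|\le C\|z\|\big(\varepsilon+\mu\theta(P)+\mu\|z\|+\|z\|\|\dot z\|\big).$$

*(b) Suppose $\dot X=X(u-T(X))^\times$, $X(0)=I$, and $\|u\|\le\Sigma$ on $[0,t_1]$. Then $\varepsilon\theta(X)+\mu\theta(X)^2\le C\Sigma$ on $[0,t_1]$.*

*Proof.* (a) The first claim is the triangle inequality on SO(3). The body angular velocity of $P$ is

$$e^{z^\times}\big(\dot z-T(Q)\big)-\int_0^1e^{sz^\times}\dot z\,ds .$$

The terms in $\dot z$ sum to $\frac12z\times\dot z+O(\|z\|^2\|\dot z\|)$. The difference $e^{z^\times}T(Q)-T(P)$ is bounded using (5).

(b) Put $\varphi(\theta)=\varepsilon\theta+\mu\theta^2$. By (2), $\dot\theta\le\Sigma-c\varphi(\theta)$ for $0<\theta\le\pi/2$. If $\Sigma<c\varphi(\pi/2)$, then $\theta$ cannot pass the root of $c\varphi=\Sigma$. Otherwise $\varphi(\theta)\le4\varphi(\pi/2)\le4\Sigma/c$ for every $\theta\le\pi$. ∎

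**Lemma 3.** *There is $\lambda\in(0,1]$, depending only on $M$ and $K$, with the following property. If $a\varepsilon,\ell,\mu,a\delta\le\lambda$ and $\|d\|\le\delta$, then the solution starting at perfect tracking satisfies $\|z\|+\|\dot z\|+\|\omega\|\le C\delta$ for all $t\ge0$.*

*Proof.* We may take $\delta>0$. Let $\Sigma(t)=\sup_{[0,t]}(\|z\|+\|\dot z\|)$. Lemma 2(b) and (5) give $\|\omega\|\le C\Sigma$. Lemma 1(a) and (6) then give

$$\Sigma\le C_1(\delta+\lambda\Sigma+a\Sigma^2),$$

with $C_1$ independent of $\lambda$. Choose $\lambda$ so that $C_1\lambda(1+2C_1)<1/2$. The inequality then excludes the value $\Sigma=2C_1\delta$. Since $\Sigma$ is continuous and starts at zero, it stays below that value. ∎

The last lemma describes a nearly constant drift about $e_3$. It reduces the motion to a perturbation of Adler's phase-locking equation [15].

**Lemma 4.** *Let $g=\min\{G_1,G_2\}-G_3$, $0<\eta\le g/4$ and $\rho\in\mathbb R$. Suppose that for $t\ge t_0$,*

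$$\dot P=\varepsilon P\big(-S(P)+\rho G_3e_3+\xi\big)^\times,\qquad\|\xi\|\le\eta .$$

*Then one of the following holds.*

*(a) $\theta(P)\ge\pi-C\eta$ for all $t\ge t_0$.*

*(b) Eventually $P$ is within angle $C\eta$ of $\exp(\psi e_3^\times)$, where*

$$|\dot\psi-\varepsilon G_3(\rho-\sin\psi)|\le2\varepsilon\eta . \tag{9}$$

*Case (b) holds whenever $\theta(P(t_0))\le\pi/2$. In that case, put $\rho'=\rho-2\eta/G_3$. If $\rho'>0$, then $\limsup\theta(P)\ge\arcsin\min\{1,\rho'\}$. If $\rho'>1$, then $\psi\to\infty$.*

*Proof.* Let $q$ be a continuous unit quaternion for $P$, and let $\mathcal G=\mathrm{diag}(0,G_1,G_2,G_3)$. Substituting (2) into the quaternion kinematics gives

$$\dot q=\varepsilon\Big[-\mathcal Gq+(q^T\mathcal Gq)q+\tfrac12\,q\circ(\rho G_3e_3+\xi)\Big], \tag{10}$$

where $\circ$ is the quaternion product. Write $q_0+iq_3=\cos(\alpha/2)e^{i\psi/2}$ with $\alpha\in[0,\pi]$. Then $\alpha$ is the angle between $e_3$ and $Pe_3$, and also the distance from $P$ to $\exp(\psi e_3^\times)$. Both $\alpha$ and $\mathrm{dist}(\psi,2\pi\mathbb Z)$ are at most $\theta(P)$.

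For $0<\alpha<\pi$, the first two terms of (10) change $\log\tan(\alpha/2)$ at the rate

$$\varepsilon\left(\frac{G_3q_3^2}{q_0^2+q_3^2}-\frac{G_1q_1^2+G_2q_2^2}{q_1^2+q_2^2}\right)\le-\varepsilon g .$$

The term in $e_3$ does not change $\alpha$, and $\xi$ changes it at a rate of at most $\varepsilon\eta$. Hence

$$\dot\alpha\le-\varepsilon(g\sin\alpha-\eta).$$

Let $\alpha_0=\arcsin(2\eta/g)\le\pi/6$. Either $\alpha>\pi-\alpha_0$ forever, which gives (a), or $\alpha$ enters $[0,\alpha_0]$ and stays there. In the latter case, (10) gives

$$|\dot\psi-\varepsilon G_3(\rho-\sin\psi)|\le\frac{\varepsilon\eta}{\cos(\alpha/2)},$$

which implies (9).

If $\rho'>1$, then $\dot\psi$ has a positive lower bound. The same would be true if eventually $\theta(P)\le\vartheta<\arcsin\min\{1,\rho'\}$. But then $\psi$ would pass through odd multiples of $\pi$, contradicting $\theta(P)\le\vartheta$. ∎

We will use the following consequence. Suppose that (b) holds, that $\psi\to\infty$, and that $\eta$ and $\sup\|z\|$ are small. The scalar part of the quaternion of $Q=P\exp(z^\times)$ then changes sign infinitely often. Therefore $\theta(Q)=\pi$ at arbitrarily late times.

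**Theorem 1.** *Let $J$ be any inertia matrix, and suppose*

$$k_I\le k_D,\qquad jk_P\le\lambda k_D^2,\qquad j\sup_t\|\Omega^d\|\le\lambda k_D. \tag{11}$$

*Then system (1) satisfies, for every $\gamma>0$,*

$$\Theta(\gamma)\asymp\min\left\{1,\ \frac{\gamma}{k_P+\kappa}+\frac{\gamma^2}{k_P(k_P+\kappa)}\right\},\qquad \gamma^*\asymp\sqrt{k_P(k_P+\kappa)} . \tag{12}$$

*The lower bound on $\Theta$ remains valid with $\sup_t$ replaced by $\limsup_{t\to\infty}$.*

The second condition in (11) excludes only gains with $\kappa<k_P/\lambda$. For those gains the integrator changes the stiffness by at most a constant factor.

*Proof.* Conditions (11) say that $a\le1$ and $a\varepsilon,\ell\le\lambda$. The sum in (12) equals

$$\frac{\delta}{1+\varepsilon}+\frac{\delta^2}{\varepsilon(1+\varepsilon)} .$$

In Steps 1 and 2 we allow $0\le\mu\le\lambda$, for later use.

*Step 1: upper bound.* If $\delta\ge\lambda(1+\varepsilon)/2$, the bound follows from $\Theta\le\pi$. Otherwise $a\delta\le\lambda$, and Lemma 3 applies.

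For $\varepsilon\ge1$, Lemma 2(b) applied to $Q$ gives $\Theta\le C\delta/\varepsilon$, as required. For $\varepsilon<1$ we have $\delta\le1$, and we apply Lemma 2(b) to (8). With $\bar\theta=\sup_t\theta(P)$, this gives

$$\varepsilon\bar\theta+\mu\bar\theta^2\le C(\delta^2+\varepsilon\delta+\mu\delta\bar\theta). \tag{13}$$

For $\mu=0$ it follows that $\Theta\le C(\delta+\delta^2/\varepsilon)$. This proves the upper bound on $\Theta$, and hence the lower bound on $\gamma^*$.

*Step 2: a single-axis motion.* Any smooth $z$ with $z(0)=\dot z(0)=0$ is produced by some disturbance: solve (3) for $Q$, and define $d=Lz-N$. Lemma 2(b) gives $\|\omega\|\le C\sup\|\dot z\|$. By (6),

$$\sup\|d\|\le C\sup\big(\|z\|+\|\dot z\|+a\|\ddot z\|+a\|\dot z\|^2\big). \tag{14}$$

Take $z=A(1-\cos\nu t)e_3$ with $\nu=1+\varepsilon$. Since $a\nu\le2$, we have $\|d\|\le CA(1+A)\nu$. The attitude is $Q=\exp(\psi e_3^\times)$, and (5) gives

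$$|\dot\psi-A\nu\sin\nu t|\le C\nu\,\theta(Q).$$

Let $\vartheta$ be the maximum of $\theta(Q)$ on a half period $[k\pi/\nu,(k+1)\pi/\nu]$. If $\vartheta<\pi$, then $\psi$ changes there by at most $2\vartheta$. Integration gives $2A\le(2+C\pi)\vartheta$. Thus $\vartheta\ge\min\{\pi,cA\}$ on every half period. Only $A\le\pi/c$ is needed, so

$$\Theta\ge\min\{\pi,\ c\delta/(1+\varepsilon)\}. \tag{15}$$

For any fixed $\varepsilon_0>0$, this finishes the proof when $\varepsilon\ge\varepsilon_0$.

*Step 3: a coning motion.* Let $\mu=0$ and $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small. Fix a smooth function $\zeta$ that vanishes near $0$ and equals $1$ for $t\ge1$. Take

$$z=A\zeta(t)(\cos t,\sin t,0)^T,\qquad A=\min\{c\delta,\ 2\sqrt{G_3\varepsilon}\}.$$

By (14), $\|d\|\le\delta$ if $c$ is small enough.

For $t\ge1$ we have $\frac12z\times\dot z=\frac12A^2e_3$ and $\|r\|\le CA\varepsilon$. Also $\theta(P(1))\le C\varepsilon$. Case (b) of Lemma 4 therefore holds, with $\rho=A^2/(2G_3\varepsilon)$ and $\eta=CA$. It follows that

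$$\limsup\theta(Q)\ge\min\{1,\rho\}-CA .$$

Step 2 gives the lower bound $cA$. A fixed convex combination of the two bounds gives $c\min\{1,\delta^2/\varepsilon\}$. Together with (15), this is the lower bound on $\Theta$, including its $\limsup$ form.

Finally, $\delta\ge C\sqrt\varepsilon$ gives $\rho=2$. Then $\psi\to\infty$ and $\Theta=\pi$, so $\gamma^*\le C\kappa\sqrt\varepsilon$. ∎

### 4.1 The sharp constant

Let $J=\mathrm{diag}(J_1,J_2,J_3)$, and assume

$$\Delta:=\frac{(J_1-J_2)^2}{J_1J_2}<1,\qquad \frac{G_i}{G_3}\ge\frac12\Big(1+\frac{J_3}{J_i}\Big),\quad i=1,2. \tag{16}$$

These conditions hold for every admissible $K$ if $J_1=J_2\ge J_3$. Since a physical body has $J_3\le J_1+J_2$, they also hold for every physical body with $J_1=J_2$ if $G_1,G_2\ge\frac32G_3$. Define

$$\gamma_c=\left(\frac{\beta\,(k_1+k_2)\,k_Pk_Ik_D}{\sqrt{J_1J_2}}\right)^{1/2},\qquad \Lambda=\sqrt{\frac{1+4\Delta}{1-\Delta}} .$$

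**Theorem 2.** *Assume (16), $k_I\le k_D$ and $\ell\le\sqrt\varepsilon$. For all sufficiently small $\varepsilon=k_P/\kappa$, uniformly in $k_I/k_D$, system (1) satisfies*

$$(1-C\sqrt\varepsilon)\,\gamma_c\le\gamma^*\le(\Lambda+C\sqrt\varepsilon)\,\gamma_c . \tag{17}$$

*For each fixed $x\in(0,1)$, with constants that may also depend on $x$,*

$$\arcsin\frac{x^2}{\Lambda^2}-C\sqrt\varepsilon\le\Theta(x\gamma_c)\le\arcsin x^2+C\sqrt\varepsilon . \tag{18}$$

*In particular, if $J_1=J_2$, then $\gamma^*/\gamma_c\to1$ and $\Theta(x\gamma_c)\to\arcsin x^2$ as $\varepsilon\to0$. Both limits are attained by*

$$D(t)=\gamma(\cos\nu_*t,\ \sin\nu_*t,\ 0)^T,\qquad \nu_*=\frac{y_*k_I}{\sqrt{J_1J_2}} . \tag{19}$$

*Proof.* Let $m_i=J_i/j$, $m=\sqrt{m_1m_2}$ and $\gamma=x\gamma_c$, where for now $0<x\le2\Lambda$. Then

$$\delta^2=x^2\beta G_3\varepsilon/m .$$

For every admissible disturbance, Lemmas 2 and 3 and (6) give

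$$\|z\|+\|\dot z\|=O(\sqrt\varepsilon),\qquad N=O(\varepsilon),\qquad r=O(\varepsilon^{3/2}). \tag{20}$$

By (8), $P$ moves at speed $O(\varepsilon)$.

*Step 1: a bound for every disturbance.* The inequality $\sqrt X\le(1+X)/2$ and (16) give, for every unit vector $n$,

$$w(n)=m\Big(\sum_i\frac{J_3}{J_i}n_i^2\Big)^{1/2}\le\frac{m\,n^TGn}{G_3}. \tag{21}$$

Divide time into intervals of length $\varepsilon^{-1/2}$. On each interval, $P$ moves by at most $C_2\sqrt\varepsilon$. Fix $\vartheta_0>0$ and let $\vartheta\in[\vartheta_0,\pi/2]$. Constants in this step may depend on $\vartheta_0$.

Suppose an interval starts with $\theta(P)\in[\vartheta,\vartheta+C_2\sqrt\varepsilon]$ and rotation axis $n_0$. Throughout that interval, $P$ has angle $\vartheta+O(\sqrt\varepsilon)$ and axis $n_0+O(\sqrt\varepsilon)$. By (2), (8) and (20), the net change in $\theta(P)$ is

$$-\sqrt\varepsilon\,n_0^TGn_0\sin\vartheta+\int\tfrac12n_0^T(z\times\dot z)\,dt+O(\varepsilon).$$

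Apply Lemma 1(b), using $\|d+N\|^2\le\delta^2+C\varepsilon^{3/2}$ and (21). The change is at most

$$\sqrt\varepsilon\,n_0^TGn_0\,(x^2-\sin\vartheta)+C\varepsilon .$$

This is nonpositive if $x^2\le\sin\vartheta-C_3\sqrt\varepsilon$, for a suitable $C_3$.

Under that condition, induction gives $\theta(P)\le\vartheta+C_2\sqrt\varepsilon$ at all interval endpoints. Hence $\Theta\le\vartheta+C\sqrt\varepsilon$. The choice $\vartheta=\pi/2$ proves the left inequality of (17). The choice $\sin\vartheta=x^2+C_3\sqrt\varepsilon$, with $\vartheta_0=\arcsin x^2$, proves the right inequality of (18).

*Step 2: response to a sinusoid.* Let $d=\mathrm{Re}(\hat de^{i\nu t})$ with $\hat d_3=0$. The periodic solution of $Lz_p=d$ has complex amplitudes $Z_k=m_k\hat d_k/\Phi(m_k\nu)$. It sweeps area at a constant rate:

$$\tfrac12z_p\times\dot z_p=be_3,\qquad b=\tfrac\nu2\,\mathrm{Im}(Z_1\overline{Z_2}). \tag{22}$$

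For (19), the scaled data are $\hat d=\delta(1,-i,0)^T$ and $\nu=y_*/m$. Put $y=y_*$, $e^{2u}=m_1/m_2$ and $W=\Phi(ye^u)\overline{\Phi(ye^{-u})}$. Then

$$b=\tfrac12my\delta^2\,\mathrm{Re}(1/W).$$

With $\Pi=|\Phi(y)|^2$ and $\Delta=4\sinh^2u$, direct expansion gives

$$\mathrm{Re}\,W=\Pi-ay^2\Delta,\qquad(\mathrm{Im}\,W)^2=y^2(1+ay^2)^2\Delta . \tag{23}$$

Since $y^2\le\Pi$ and $(1+ay^2)^2\le4\Pi$,

$$\mathrm{Re}\frac1W\ge\frac{1-\Delta}{\Pi(1+4\Delta)} .$$

Using $\beta=2\Pi/y$, we obtain $b\ge\varepsilon G_3x^2/\Lambda^2$.

*Step 3: the resulting attitude error.* We have $L(z-z_p)=N$. By Lemma 1(a) and (20), both $z-z_p$ and its derivative are $O(\varepsilon)$ for $t\ge t_0=\varepsilon^{-1/2}$. Thus $\frac12z\times\dot z=be_3+O(\varepsilon^{3/2})$ for $t\ge t_0$. Moreover, $\theta(P(t_0))=O(\sqrt\varepsilon)$.

Case (b) of Lemma 4 applies with $\rho\ge x^2/\Lambda^2$ and $\eta=C\sqrt\varepsilon$. This gives the left inequality of (18). For $x=\Lambda+C\sqrt\varepsilon$ with $C$ large enough, it gives $\psi\to\infty$ and $\Theta=\pi$. This is the right inequality of (17). ∎

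For $J_1=J_2$, the proof shows that the worst error rises from at most $\pi/2+O(\sqrt\varepsilon)$ to $\pi$ over a range of amplitudes of relative width $O(\sqrt\varepsilon)$. The torque (19) then turns the body indefinitely about $e_3$, although it has no component along that axis.

### 4.2 Loss of tracking from every initial state

Consider a constant plus sinusoidal torque,

$$D(t)=D_0+\mathrm{Re}(\hat De^{i\nu t}),\qquad \hat D=(\hat D_1,\hat D_2,0)^T,$$

with $D_0\in\mathbb R^3$ and $\nu>0$ arbitrary. In the original units, define

$$H_k=\Big(\frac{k_Ik_D}{J_k}-J_k\nu^2+ik_D\nu\Big)^{-1},\qquad b=\frac\nu2\,\mathrm{Im}\big(H_1\hat D_1\overline{H_2\hat D_2}\big),\qquad b_c=\frac{(k_1+k_2)k_P}{k_D}.$$

**Theorem 3.** *Let $J$ be diagonal, $k_I\le k_D$, $\ell\le\sqrt\varepsilon$ and $\|\hat D\|^2\le Bk_P\kappa$. Constants may depend on $B$. If $\varepsilon$ is sufficiently small, every solution of (1), from any initial state, satisfies one of the following for all large $t$.*

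*(a) $\theta(Q)\ge\pi-C\sqrt\varepsilon$.*

*(b) $Q$ is within angle $C\sqrt\varepsilon$ of $\exp(\psi e_3^\times)$, where $|\dot\psi-b+b_c\sin\psi|\le Cb_c\sqrt\varepsilon$.*

*In particular, if $|b|>(1+C\sqrt\varepsilon)b_c$, every solution either remains near a $180^\circ$ error or makes infinitely many full turns.*

*Proof.* Use the scaled variables. Replacing $z$ by $z-MD_0/\kappa$ removes $D_0$ from (3)–(4), so $\|d\|^2\le B\varepsilon$. We first show that (20) eventually holds along every solution.

Put $\sigma=\dot z=\omega+\varepsilon S$. The gyroscopic part of $N$ is orthogonal to $\omega$. This fact, (5), (6) and $\ell^2\le\varepsilon$ give

$$|\sigma^TN|\le C\varepsilon(\|\sigma\|^2+\varepsilon),\qquad\|N\|\le C(\|\sigma\|^2+\varepsilon).$$

Let $\langle z\rangle=(1+\|z\|^2)^{1/2}$, and define

$$E=\tfrac a2\sigma^TM\sigma+\tfrac12z^TM^{-1}z,\qquad X=\frac{a\,\sigma^TMz}{\langle z\rangle}.$$

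Since $a\le1$ and $\|M\|=1$, we have $|X|\le E$. For small $\varepsilon$, equation (4) and Young's inequality give

$$\dot E\le-\tfrac12\|\sigma\|^2+C\varepsilon,\qquad \dot X\le-\frac{\|z\|^2}{2\langle z\rangle}+C(\|\sigma\|^2+\varepsilon).$$

For a small fixed $c_1>0$, the function $V=E+c_1X$ therefore satisfies $V\asymp E$ and

$$\dot V\le-c\min\{V,1\}+C\varepsilon .$$

Hence eventually $\|z\|^2+a\|\sigma\|^2\le C\varepsilon$. By (6), eventually $\|N\|\le C\varepsilon+C\sqrt\varepsilon\|\sigma\|$. Lemma 1(a) now gives

$$\limsup\|\sigma\|\le C\sqrt\varepsilon\,\big(1+\limsup\|\sigma\|\big).$$

The left side is finite, so it is $O(\sqrt\varepsilon)$. Thus (20) holds eventually.

Lemma 1(a) and (22) now show that $\frac12z\times\dot z$ is eventually within $O(\varepsilon^{3/2})$ of $\varepsilon G_3(b/b_c)e_3$. Apply Lemma 4 with $\rho=b/b_c$ and $\eta=C\sqrt\varepsilon$, and return to the original time. ∎

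A rotating torque is not necessary. If $J_1\ne J_2$, the expansion (23), which is valid for every $y>0$, shows that $\mathrm{Im}(H_1\overline{H_2})\ne0$ at every frequency. Fix $k_I$, $k_D$, $\nu$ and a constant reference. Then a sinusoid along the fixed body direction $e_1+e_2$, with amplitude of order $\sqrt{k_P}$, causes the same failure as $k_P\to0$.

### 4.3 Recovering the full margin

Coning produces a drift of order $\delta^2$. A restoring term of order $\theta^2$ can balance it at $\theta=O(\delta)$ without affecting the linearization. We therefore make the replacement

$$k_PS(Q)\ \longrightarrow\ \big(k_P+\mu\kappa\sqrt{U(Q)}\big)S(Q) \tag{24}$$

in both the torque and the integrator. State-dependent gains have also been used to improve the robustness of attitude filters [14].

**Theorem 4.** *Fix $\mu\in(0,\lambda]$. The modified loop has the same linearization at perfect tracking as (1). Under (11), with constants that may depend on $\mu$, it satisfies*

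$$\Theta(\gamma)\asymp\min\Big\{1,\frac{\gamma}{k_P+\kappa}\Big\},\qquad\gamma^*\asymp k_P+\kappa .$$

*If $\chi=0$ and $k_I<k_D$, then for every constant $D$ the equilibrium $(I,0,-D/k_I)$ is almost globally asymptotically stable.*

*Proof.* The added term is $O(\theta^2)$, so the linearization is unchanged. Steps 1 and 2 of Theorem 1 apply. If $\bar\theta\ge2C\delta$ in (13), the last two terms on the right can be absorbed, leaving $\mu\bar\theta^2\le2C\delta^2$. In either case $\bar\theta=O(\delta)$. Together with the bound for $\varepsilon\ge1$ and (15), this proves both estimates.

For stability we use the Lyapunov construction of [1, 4], in the original units. Put $F=F_I+D/k_I$ and

$$V=\tfrac12(F-\omega)^TJ(F-\omega)+\tfrac12\omega^TJ\omega+k_PU+\tfrac23\mu\kappa U^{3/2}.$$

For $\chi=0$ the error system is autonomous and $C^1$, the function $V$ is proper, and

$$\dot V=-k_I\|F-\omega\|^2-(k_D-k_I)\|\omega\|^2 . \tag{25}$$

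By LaSalle's principle, every solution converges to an equilibrium with $\omega=F=0$ and $S(Q)=0$. The possible attitudes are $I$ and the half turns about $e_1,e_2,e_3$. At each, the Hessian of the potential is a positive multiple of that of $U$. It is positive definite at $I$. At the half turns it has a negative eigenvalue, and it is nonsingular because the $k_i$ are distinct.

The quadratic part of $V$ satisfies (25) along each linearization. A constant or periodic solution of a linearization must therefore have $\omega=F=0$, and then vanishes because the Hessian is nonsingular. So all four equilibria are hyperbolic. The desired one is asymptotically stable. At the other three, the quadratic part of $V$ takes negative values, and linearized solutions starting at such values cannot tend to zero. Their stable manifolds thus have positive codimension and measure zero. ∎

## 5. Example and Comparisons

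### 5.1 A quadrotor

The simulations in [1] use $J=\mathrm{diag}(0.0820,0.0845,0.1377)$. The gains are not reported there, so we choose $K=\mathrm{diag}(1,2,3)$ and $k_I=k_D/2$.

Then $G=\mathrm{diag}(5,4,3)$, condition (16) holds, and $\Lambda<1.003$. We have $y_*^2=2/\sqrt3$ and $\beta\approx2.482$. In SI units,

$$\gamma_c\approx6.69\,k_D\sqrt{k_P},\qquad \nu_*\approx6.45\,k_D .$$

Theorem 2 thus determines the margin of this vehicle to within $0.3\%$ in the limit $\varepsilon\to0$. These numbers are evaluations of the formulas, not simulation results.

### 5.2 Comparison with PD control

Take $k_I=0$ and a constant reference. A sufficiently slow turn about $e_3$ is produced by a disturbance of amplitude arbitrarily close to $(k_1+k_2)k_P$. The PD margin is therefore at most this value.

For $\kappa\gg k_P$, Theorem 1 confirms that the integrator improves on PD control, as [1] suggests. However, the margin reaches only the order $\sqrt{k_P\kappa}$. The order $\kappa$ suggested by the linearization is reached after the modification (24).

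### 5.3 Comparison with another geometric integrator

For a constant reference, the controller of [5] has the form

$$\tau=-k_PS-k_D\omega-k_Iz,\qquad \dot z=\omega+c_2S, \tag{26}$$

with $K=I/2$, so that $G=I$ in (2). Its stability theorem places an upper bound on $c_2$. The next result shows the cost of making $c_2$ small.

**Proposition 1.** *Fix $J$ and positive gains $k_P,k_D,k_I$. The disturbance margin of (26) is $O(\sqrt{c_2})$ as $c_2\to0$. The constant depends on the fixed data.*

*Proof.* Choose a smooth function $\Psi$ on $[0,1]$ that vanishes near $0$ and has $\Psi(1)=2\pi$. Put

$$B=\Psi'+\sin\Psi+\frac{k_P}{k_I}(\sin\Psi)' .$$

Let $A$ be smooth, zero near $0$, and equal to $1$ on the support of $B$. For $0\le t\le1/c_2$, evaluate $A,B,\Psi$ at $c_2t$ and prescribe

$$\zeta=\sqrt{c_2}\,(B\cos t,\ 2A\sin t,\ 0)^T,\qquad Q=\exp(\Psi e_3^\times)\exp(\zeta^\times).$$

This motion starts at rest at $I$ and, for small $c_2$, passes through a $180^\circ$ error. Since $\frac12\zeta\times\dot\zeta=c_2Be_3+O(c_2^2)$,

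$$\omega=\dot\zeta+c_2(\Psi'-B)e_3+O(c_2^{3/2}),\qquad S=\sin\Psi\,e_3+O(\sqrt{c_2}).$$

Integrating (26) from $z(0)=0$ gives $k_Iz+k_PS=O(\sqrt{c_2})$ on the whole interval. Both $\omega$ and $\dot\omega$ are also $O(\sqrt{c_2})$. The motion is therefore produced by

$$D=J\dot\omega-J\omega\times\omega+k_PS+k_D\omega+k_Iz=O(\sqrt{c_2}).\qquad∎$$

Without its integrator, (26) is locally exponentially stable and has a positive margin independent of $c_2$. For small $c_2$, this integrator therefore reduces the disturbance margin by an arbitrarily large factor.

## 6. Conclusion and Future Work

Under (11), the estimate (12) is the best attitude bound that can accompany Theorem 2 of [1] for solutions starting at perfect tracking, up to constants. Its quadratic term comes from coning and limits the margin to order $\sqrt{k_P(k_P+\kappa)}$. For the axisymmetric bodies covered by Theorem 2, a rotating torque of one frequency is asymptotically the worst bounded disturbance. A nonlinear proportional gain removes the quadratic term.

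The exact constant for general triaxial bodies remains open, as does the margin for gains and references outside (11). Explicit values of $\lambda$ and of the remainder constants would also be useful for design.
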